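# The Size of a $t$-Spanning Set of Motion Primitives That Works in Every Occupancy Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many motion primitives a lattice planner needs if its $t$-spanning guarantee is to hold among obstacles. The setting is a point robot that moves along segments between the cell corners of a $d$-dimensional occupancy grid, with Euclidean cost. In every map, the planner must match within a factor $t$ each lattice motion that has extent at most $k$ and $\ell_\infty$-clearance $\delta$. Its own path need only be collision-free. In the plane, a number of primitives independent of $k$ is known to suffice. For fixed $d\ge3$, we prove that this holds for every $t>1$ if and only if $\delta\ge\frac{d-2}{2(d-1)}$. Below this threshold, and for fixed $t>1$ sufficiently close to $1$, the minimum number of primitives is $\Theta(k^d)$ if $\delta=0$ and $\Theta(k^{d-1-\lfloor 1/(1-2\delta)\rfloor})$ if $\delta>0$.

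## I. Introduction

A lattice planner searches a graph whose edges are copies of a fixed list of motions, called *motion primitives*. This list, the *control set*, is computed once and reused on many maps, and its size is the branching factor of the search. In [1], building on [2], the authors seek a smallest control set that *$t$-spans* a lattice, meaning that it reaches every vertex at no more than $t$ times the optimal cost. They prove that the problem is NP-hard and give a mixed integer program for it, which is extended in [3].

The factor $t$ is certified for the workspace in which the control set was computed, while the planner is later run among obstacles. To see what can go wrong, take a three-dimensional grid whose only free cells are those crossed by the line
$$(0,\tfrac12,\tfrac12)+\mathbb R\,(1,1,4).$$
Each vertical column of this corridor has three cells, but the primitive $(1,1,4)$ needs a column of four. The primitive that points along the corridor therefore cannot be used anywhere in it. This suggests a question: *how large must a control set be if it is to $t$-span the lattice in every occupancy grid?*

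In the plane, obstacles cause little trouble. The authors of [4] show that, with vertices at cell corners, the suboptimality of the $2^j$-neighborhood tends to $1$ as $j$ grows, uniformly over maps. Related planar bounds appear in [5], [6]. In three dimensions, the authors of [7] analyze the fixed $26$-neighborhood. Guarantees for deterministic sampling, such as [8], hold in any dimension, but require samples that are dense relative to the clearance. We know of no earlier bounds on the best possible control set for a fixed grid resolution in dimension three or more.

This paper makes three contributions, all for Euclidean lattices of dimension $d\ge3$. First, at zero clearance and with $t$ close to $1$, almost every vector with coprime coordinates must itself be a primitive. Second, we find the exact clearance at which a finite control set exists for every $t>1$. In three dimensions it is a quarter of a cell. Third, for $t$ close to $1$, we determine the order of growth of the smallest control set at every intermediate clearance.

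The threshold is related to a theorem of Schoenberg [9] (see also [10]): a line in $\mathbb R^d$ whose direction has no zero entry comes within $\ell_\infty$-distance $\frac{d-1}{2d}$ of $\mathbb Z^d$, and this is sharp. Our threshold is Schoenberg's constant for dimension $d-1$. The dimension is gained because obstacles consist of whole cells (Lemma IV.1).

## II. Background and Problem Statement

We write $|\cdot|$ for the Euclidean norm. A lattice vector is *coprime* if its coordinates have greatest common divisor $1$. Implied constants may depend on $d$, $\delta$, $t$ and other fixed parameters, but never on $k$ or on the map.

### A. Occupancy Grids

A *cell* is a closed cube $Q_c=c+[0,1]^d$ with $c\in\mathbb Z^d$. A *workspace* $W$ is a finite union of cells. As in [1], a motion is valid when its swath lies in the workspace.

**Definition II.1 (Path, Clearance).** Let $E\subseteq\mathbb Z^d$. An *$E$-path* in $W$ is a sequence of lattice points $a^0,\dots,a^r$ with $a^{j+1}-a^j\in E$ and $[a^j,a^{j+1}]\subseteq W$. Its length is $\sum_j|a^{j+1}-a^j|$. A segment $[a,b]$ has *clearance* $\delta$ in $W$ if $[a,b]+[-\delta,\delta]^d\subseteq W$.

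### B. The Minimum Universal Control Set Problem

**Definition II.2 (Universality).** A set $E$ is *$(k,t,\delta)$-universal* if the following holds for every workspace $W$ and every nonzero $w\in\mathbb Z^d$ with $\|w\|_\infty\le k$. If $[0,w]$ has clearance $\delta$ in $W$, then $W$ contains an $E$-path from $0$ to $w$ of length at most $t|w|$.

In any map of side $k$, such a set matches within a factor $t$ every polygonal path with lattice vertices and clearance $\delta$.

**Problem II.3.** **Input:** $d$, $k$, $t\ge1$ and $\delta\ge0$. **Output:** A $(k,t,\delta)$-universal set of minimum size. We denote this size by $N_d(k,t,\delta)$.

Throughout, let
$$\delta_d=\frac{d-2}{2(d-1)},\qquad m=\Big\lfloor\frac1{1-2\delta}\Big\rfloor\quad(\delta<\tfrac12).$$
Note that $1\le m\le d-2$ when $\delta<\delta_d$.

**Theorem II.4.** *Fix $d\ge3$ and $\delta\ge0$. There is $t_0>1$ such that, for each fixed $t\in(1,t_0)$ and as $k\to\infty$,*
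$$
N_d(k,t,\delta)=\begin{cases}\Theta(k^d),&\delta=0,\\ \Theta(k^{d-1-m}),&0<\delta<\delta_d,\\ \Theta(1),&\delta\ge\delta_d.\end{cases}
$$
*The upper bounds hold for every fixed $t>1$.*

This follows from Theorems III.1, III.3, IV.2 and IV.5.

### C. Corridors

The *corridor* $T_\delta(w)$ is the union of the cells $Q_c$ for which some $x\in[0,w]$ satisfies
$$c_i-\delta<x_i<c_i+1+\delta\qquad\text{for all } i.\tag{1}$$
These are the cells whose interiors meet $[0,w]+[-\delta,\delta]^d$. Every workspace that gives $[0,w]$ clearance $\delta$ contains $T_\delta(w)$. If $\delta>0$, or if $w$ has no zero entry, then $T_\delta(w)$ is itself such a workspace.

Let $0<\delta<\frac12$. Call a lattice point $a$ *available* at $x\in[0,w]$ if $\|a-x\|_\infty<1+\delta$. The cells satisfying (1) for a given $x$ form a box whose lattice points are exactly the available ones. Moving within these boxes, and following $\lfloor x\rfloor$ as $x$ travels along the segment, gives the following fact.

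**(U)** If $a$ is available at $x$ and $b$ at $x'$, then $T_\delta(w)$ contains a path of unit steps from $a$ to $b$ of length at most $\|x'-x\|_1+O_d(1)$. From $0$ to $w$, length $\|w\|_1$ suffices.

## III. Lower Bounds for Universal Control Sets

### A. Clearance Below the Threshold

We let $m+1$ coordinates advance at almost equal speeds. Along part of the corridor they cross cell boundaries at evenly staggered times, and no useful primitive can start there.

**Theorem III.1.** *Let $d\ge3$ and $0\le\delta<\delta_d$. There is $t_0>1$ such that $N_d(k,t,\delta)=\Omega(k^{d-1-m})$ for $1\le t<t_0$.*

*Proof.* Put
$$n=m+1\le d-1,\quad \kappa=1-2\delta-\tfrac1n>0,\quad \beta=\tfrac{\kappa}{4n},\quad K=\lceil16/\kappa\rceil,\quad M=\lfloor k/2K\rfloor,$$
with $k$ large. Consider the lattice vectors $w$ with
$$w_i=M+i-1\quad(i\le n),\qquad KM\le w_i\le2KM\quad(i>n).$$
There are at least $M^{d-n}$ of them. Call a lattice point $a$ *critical* if $|a_1/M-1/n|\le\beta/2$. We claim that no lattice segment $[a,a+p]\subseteq T_\delta(w)$ with $a$ critical satisfies
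$$p_i>0\quad\text{and}\quad \frac{p_d}{p_i}\ge\Big(1-\frac\kappa4\Big)\frac{w_d}M\qquad\text{for all } i\le n.\tag{2}$$

Suppose that one does. Let $P=\max_{i\le n}p_i$, and define the interval
$$J=\{\lambda:\ a_i-\delta<\lambda w_i<a_i+1+\delta\ \text{ for all } i\le n\}.$$
For $0<\sigma<1/P$, the point $a+\sigma p$ lies in a corridor cell with $c_i=a_i$ for $i\le n$. By (1), some $\lambda\in J$ has $|\lambda w_d-a_d-\sigma p_d|<2$. Letting $\sigma$ tend to $0$ and to $1/P$ gives
$$M|J|\ge \frac{M(p_d/P-4)}{w_d}\ge1-\frac\kappa2 .$$
Let $\lambda_0=\inf J$. The $n$ numbers $\lambda_0w_i-a_i+\delta$, $i\le n$, lie in
$$[0,\,1+2\delta-M|J|]\subseteq[0,\,1-\tfrac1n-\tfrac\kappa2].$$
Modulo $1$, they therefore leave an empty arc of length $\frac1n+\frac\kappa2$. However, modulo $1$ they form an arithmetic progression with difference $\lambda_0$, and $|\lambda_0-1/n|\le\beta/2+2/M\le\beta$. Such a progression leaves no empty arc longer than $\frac1n+n\beta=\frac1n+\frac\kappa4$. This proves the claim.

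The coordinates of $w$ are comparable, so (2) holds for every $p$ within some angle $\varphi=\varphi(d,\delta)>0$ of $w$. Hence every valid step from a critical point makes an angle at least $\varphi$ with $w$.

Consider a path from $0$ to $w$ whose steps all have length at most $\beta M/2$. It must cross the critical slab, which has width $\beta M$, so its steps from critical points have total length at least $\beta M/2$. Its length then exceeds $|w|$ by at least $(1-\cos\varphi)\beta M/2$. Set
$$t_0=1+\frac{(1-\cos\varphi)\beta}{4K\sqrt d}.$$
For $t<t_0$, a universal set must contain, for each $w$, a step $p$ of length greater than $\beta M/2$ that is valid somewhere in $T_\delta(w)$.

Such a step satisfies $p=\lambda w+O(1)$ with $|\lambda|$ bounded below. Since $w_1=M$, we get $w=Mp/p_1+O(1)$. Each primitive thus serves only $O(1)$ of the vectors $w$. ∎

### B. Zero Clearance

At zero clearance, a typical corridor contains no long lattice segment except along its own direction.

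**Lemma III.2.** *Fix $d\ge3$ and $\beta\in(0,1)$, and let $\ell$ be sufficiently large. For all but $O_{d,\beta}(\ell^{-1/4}k^d)$ lattice vectors $w\in[\beta k,k]^d$, every lattice segment in $T_0(w)$ of length at least $\ell$ is parallel to $w$.*

*Proof.* Let $[a,a+p]$ be such a segment. Since $\|p-\lambda w\|_\infty\le2$ for some $\lambda$, we have $|p_1|=\Omega(\ell)$. Reversing the segment if necessary, assume $P\le p_1<2P$, where $P$ is a power of two with $4\le P\le k$.

Fix $i\ge2$ and put $\alpha=w_i/w_1$. Let $n$ be an integer. By (1), points of the corridor with $x_1<n$ have $x_i\le\lceil\alpha n\rceil$, and points with $x_1>n$ have $x_i\ge\lfloor\alpha n\rfloor$. Let $f(n)$ be the value of $x_i-\alpha x_1$ at the point of the segment with $x_1=n$. Then $f$ is affine, and by continuity
$$\lfloor\alpha n\rfloor-\alpha n\le f(n)\le\lceil\alpha n\rceil-\alpha n\qquad(a_1<n<a_1+p_1).$$

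By Dirichlet's theorem, there is a reduced fraction $b/q$ with $q\le P/4$ and $|q\alpha-b|\le4/P\le1/q$. Over any $q$ consecutive integers, the points $\alpha n$ modulo $1$ are within $1/q$ of $q$ equally spaced points. So any $q$ consecutive integers in the above range include one with $f\ge-3/q$ and one with $f\le3/q$. The first $q$ and the last $q$ integers of the range are at least $p_1/2$ apart, and therefore
$$|p_i-\alpha p_1|\le12/q.\tag{3}$$
For a fixed $P$, we now count two kinds of $w$.

*Some $i$ has $q\le P^{3/4}$.* For each $q$ there are $O(q)$ choices of $b$. The integer $qw_i-bw_1$ has $O(k/P)$ possible values. Each value determines $w_1$ modulo $q$, and so allows $O(k/q)$ pairs $(w_1,w_i)$. Summing over $q$ gives $O(k^dP^{-1/4})$ vectors.

*Every $i$ has $q>P^{3/4}$, and $p$ is not parallel to $w$.* By (3), the integers $p_iw_1-p_1w_i$ have absolute value at most $X=12kP^{-3/4}$, and they are not all zero. Fix $p_1$ and $w_1$, in at most $kP$ ways, and let $g=\gcd(p_1,w_1)$. Then $g\le X$, so each of these integers has at most $3X/g$ possible values. Each value determines $w_i$ modulo $w_1/g$, leaving $O(g)$ choices of $w_i$. The count is
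$$O(kPX^{d-1})=O(k^dP^{1-3(d-1)/4})=O(k^dP^{-1/2}),$$
where we have used $d\ge3$.

Summing over the powers of two $P=\Omega(\ell)$ completes the proof. ∎

**Theorem III.3.** *Let $d\ge3$ and $\gamma>0$. There is $t_0>1$ such that, for $1\le t<t_0$ and all large $k$,*
$$\Big|\frac{N_d(k,t,0)}{(2k)^d}-\frac1{\zeta(d)}\Big|\le\gamma .$$

*Proof.* The coprime vectors in $[-k,k]^d$ form a universal set even for $t=1$, and they have asymptotic density $1/\zeta(d)$.

For the lower bound, choose $\beta$ small and then $\ell$ large. Next choose $\varphi>0$ so small that only a small fraction of directions lie within angle $\varphi$ of a nonzero lattice vector shorter than $\ell$. Apply Lemma III.2 in each orthant. For large $k$, all but $\frac\gamma2(2k)^d$ vectors $w\in[-k,k]^d$ then have no zero entry, satisfy the conclusion of the lemma, and avoid these directions.

Let $w$ be one of these vectors that is coprime, and let $t<t_0=1/\cos\varphi$. A path in $T_0(w)$ from $0$ to $w$ of length at most $t|w|$ has a step at angle less than $\varphi$ to $w$. This step has length at least $\ell$, so it is a positive integer multiple of $w$. The corridor lies in the box with corners $0$ and $w$, so the step is $w$. Thus $w$ belongs to every universal set. ∎

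## IV. Constructing a Universal Control Set

### A. Clearance at or Above the Threshold

Consider a line $y+sv$ with $v\in\mathbb Z^d$, and regard $s$ as time. Let $0<\delta<\frac12$ and $\mu=1-2\delta$. For $v_i>0$, the *gaps of type $i$* are the time intervals in which coordinate $i$ is farther than $\delta$ from $\mathbb Z$:
$$G_i(c)=\Big(\frac{c-1+\delta-y_i}{v_i},\ \frac{c-\delta-y_i}{v_i}\Big),\qquad c\in\mathbb Z.$$
Each has length $\mu/v_i$. Schoenberg's bound expresses the fact that the gaps cannot cover the time axis when $\mu\le1/d$. For $\mu=1/(d-1)$ they can. We show that they still cannot cover it with the overlaps needed to exclude a parallel lattice line.

**Lemma IV.1.** *Let $d\ge3$ and $0<\rho\le1$. Let $v\in\mathbb Z_{\ge0}^d$ be nonzero, with second largest entry at least $\rho$ times the largest. Suppose that*
$$\mu\le\frac1{d-1}+\eta,\qquad \eta=\frac{\rho}{25d^3}.$$
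*Then for every $y\in\mathbb R^d$ there is $z\in\mathbb Z^d$ such that $z+\mathbb Rv$ is covered by cells that satisfy (1) for some $x\in y+\mathbb Rv$.*

*Proof.* Let $I=\{i:v_i>0\}$ and $L_{ij}=\operatorname{lcm}(v_i,v_j)$. The *overlap* of an ordered pair of gaps is the end time of the first minus the start time of the second. Draw an arc from $G_i(c)$ to $G_j(c')$ if $i\ne j$ and their overlap is at least $1/L_{ij}$. Let $\mathcal R$ consist of the gaps that start before time $0$ and all gaps reachable from them.

*Case 1: the start times in $\mathcal R$ are bounded above.* For $i\in I$, let $z_i$ be the largest $c$ with $G_i(c)\in\mathcal R$. For $i\notin I$, let $z_i=\lfloor y_i\rfloor$. There is no arc from $G_i(z_i)$ to $G_j(z_j+1)$, so for distinct $i,j\in I$,
$$\frac{z_i-\delta-y_i}{v_i}<\frac{z_j+\delta-y_j}{v_j}+\frac1{L_{ij}}.$$
Take a point of $z+\mathbb Rv$ with no integer coordinate in $I$, and let $c$ be its coordinatewise floor. Then $(c_i-z_i)/v_i<(c_j+1-z_j)/v_j$. Both sides are multiples of $1/L_{ij}$, so they differ by at least $1/L_{ij}$. Adding the two inequalities gives
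$$\frac{c_i-\delta-y_i}{v_i}<\frac{c_j+1+\delta-y_j}{v_j},$$
which also holds for $i=j$. Some $s$ therefore exceeds every left side and is less than every right side, and $Q_c$ satisfies (1) at $y+sv$. The points considered are dense in $z+\mathbb Rv$, so the conclusion follows.

*Case 2: the start times are unbounded above.* We derive a contradiction. Identify gaps, and also arcs, that differ by an integer shift of time. The quotient graph has $v_i$ vertices of type $i$. An arc leaving type $i$ advances the start time by $\mu/v_i$ minus its overlap, hence by at most $1$.

Every walk in the quotient decomposes into simple cycles and one simple path. Since there are walks with arbitrarily large advance, some simple cycle has positive advance. This advance is an integer, so it is at least $1$.

Let the cycle have $n_i=f_iv_i$ vertices of type $i$, where $0\le f_i\le1$ and $f_i=0$ for $i\notin I$. Let it have $n_{ij}$ arcs from type $i$ to type $j$, and put $S=\sum_i n_i=\sum_{i\ne j}n_{ij}$.

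The overlaps from type $i$ to type $j$ lie in a single coset of $L_{ij}^{-1}\mathbb Z$. Each value is taken by $g=\gcd(v_i,v_j)$ arcs of the quotient, because it determines $(c,c')$ up to multiples of $(v_i/g,v_j/g)$. The $n_{ij}$ distinct arcs therefore have total overlap at least
$$\sum_{r=1}^{n_{ij}}\frac{\lceil r/g\rceil}{L_{ij}}\ge\frac{n_{ij}^2}{2v_iv_j}.$$
By the Cauchy–Schwarz inequality, the total overlap of the cycle is at least
$$H=\frac{S^2}{2\sum_{i\ne j}v_iv_j}.$$
Hence $1\le\mu\sum_if_i-H$. Writing $F=\sum_if_i-(d-1)$, we obtain
$$H\le\frac F{d-1}+d\eta.\tag{4}$$

For $i\ne j$ we have $f_if_j\ge f_i+f_j-1\ge F$, and so
$$F\sum_{i\ne j}v_iv_j\le\sum_{i\ne j}n_in_j\le\frac{d-1}dS^2 .$$
Thus $F/(d-1)\le2H/d\le2H/3$, and (4) gives $H\le3d\eta$.

On the other hand, (4) gives $F\ge-d^2\eta\ge-\frac12$. Label the two largest entries $v_1\ge v_2$. Then $f_1+f_2\ge1+F\ge\frac12$, so $S\ge v_2/2$ and
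$$H\ge\frac{v_2^2}{8d^2v_1v_2}\ge\frac{\rho}{8d^2}>3d\eta,$$
a contradiction. ∎

**Theorem IV.2.** *Let $d\ge3$, $\delta\ge\delta_d$ and $0<\varepsilon\le1$. For a constant $C_d$, the set of lattice vectors of length at most $C_d\varepsilon^{-2d}$ is $(k,1+\varepsilon,\delta)$-universal for every $k$.*

*Proof.* Constants in this proof depend only on $d$. We may assume that $\delta=\delta_d$ and $w_1\ge\dots\ge w_d\ge0$. If $w_2\le\varepsilon w_1/d$, then $\|w\|_1\le(1+\varepsilon)|w|$ and (U) suffices.

Otherwise put $u=w/w_1$, $\rho=\varepsilon/2d$, $\eta=\rho/25d^3$ and $R=\lceil C/\varepsilon\rceil$, with $C$ a large constant. By Dirichlet's simultaneous approximation theorem, there is $v\in\mathbb Z^d$ with
$$v_1=q,\qquad 1\le q\le\lceil2R/\eta\rceil^{d-1},\qquad\|v-qu\|_\infty\le\eta/2R .$$
The entries of $v$ lie in $[0,q]$, and $v_2\ge\rho q$. So Lemma IV.1 applies to $v$ with clearance $\delta'=\delta_d-\eta/2$.

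Cut $[0,w]$ into pieces $[y,y+Rqu]$ and one shorter remainder. For each full piece take $z$ from the lemma, and add a multiple of $v$ so that $0\le z_1-y_1<q$. For real $j$, the point $z+jv$ lies in a cell that satisfies (1), with $\delta'$, at some point $y+sv$. The first coordinate shows that $|s-j|<3$.

If $3\le j\le R-3$, then $0\le s\le R$, so $\|sv-squ\|_\infty\le\eta/2$. The same cell then satisfies (1), with $\delta_d$, at $y+squ$, and it belongs to the corridor.

We can therefore take $R-6$ steps $v$ from $z+3v$ to $z+(R-3)v$. These two points are available within distance $O(q)$ of the ends of the piece. Completing the path by (U) gives total length at most
$$(1+O(1/R))|w|+O(Rq).$$
Since $Rq=O(\varepsilon^{1-2d})$, this is at most $(1+\varepsilon)|w|$ once $|w|>C_d\varepsilon^{-2d}$. Any shorter $w$ belongs to the control set, as does $v$. ∎

### B. Lattice Points Near a Segment

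For the rest of this section, fix $0<\delta<\delta_d$. We show that a long segment passes close to a lattice point unless its direction nearly satisfies $m$ integer relations or its position is exceptional.

The next lemma combines Schoenberg's theorem and its equality case [9] with a dimension reduction from [11, Lemma 8] and [12, Lemma 3.3]. We prove the form that we need.

**Lemma IV.3.** *There are positive integers $D$ and $A_0$, depending only on $d$ and $\delta$, with the following property. Let $1\le n\le d$, and let $V\subseteq\mathbb R^n$ be a rational subspace of codimension less than $m$ that lies in no coordinate hyperplane. If every point of $y+V$ has $\ell_\infty$-distance at least $\delta$ from $\mathbb Z^n$, then*
$$\xi\cdot y\in D^{-1}\mathbb Z\setminus\mathbb Z\quad\text{for some }\xi\in\mathbb Z^n\text{ with }|\xi|\le A_0 .$$

*Proof.* We first show by induction on $n$ that $y+V$ meets $D^{-1}\mathbb Z^n$, for a suitable $D$.

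Suppose $n\le m$. Choose a coprime $v\in V$ with no zero entry, and reflect coordinates so that its entries are positive. The closures of the gaps of $y+\mathbb Rv$ cover the time axis. Each type has density $\mu\le1/m$, so $n=m$, $\mu=1/m$, and the gaps tile the axis.

Some gaps of types $i\ne j$ have midpoints within $1/(2\operatorname{lcm}(v_i,v_j))$ of each other. Disjointness then forces $(v_i+v_j)/\gcd(v_i,v_j)\le m$, which leaves finitely many $v$. Move $y$ along the line so that a gap starts at time $0$. Every gap then starts at an integer combination of the lengths $1/(mv_i)$. Since $\delta=(m-1)/2m$, the formula for the gaps shows that each $y_i$ is rational with bounded denominator.

Suppose $n>m$, so that $\dim V\ge2$. The functionals $\pm x_l$ are nonzero on $V$ and span its dual. In a plane spanned by two of them, choose two whose directions are consecutive in angular order. Their sum $\psi=\pm x_i\pm x_j$ is not a multiple of any $x_l$ on $V$, so $V\cap\ker\psi$ lies in no coordinate hyperplane. On the nonempty flat $(y+V)\cap\ker\psi$ we have $x_j=\pm x_i$. Deleting coordinate $j$ preserves the codimension and the distance to the lattice, so the induction hypothesis applies.

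Next, let
$$\Psi(x)=\prod_i\max\{0,\,1-\operatorname{dist}(x_i,\mathbb Z)/\delta\}.$$
Its Fourier coefficients are nonnegative and summable, and $\widehat\Psi(0)=\delta^n$. It vanishes on $y+V$, so averaging over this flat modulo $\mathbb Z^n$ gives
$$0=\sum_{\xi\in V^\perp\cap\mathbb Z^n}\widehat\Psi(\xi)\,e^{2\pi \mathrm i\,\xi\cdot y}.$$
Choose $A_0$ so that $\sum_{|\xi|>A_0}\widehat\Psi(\xi)<\delta^n$ for each $n\le d$. Then some $\xi\in V^\perp\cap\mathbb Z^n$ with $|\xi|\le A_0$ has $\xi\cdot y\notin\mathbb Z$. By the first part, $\xi\cdot y\in D^{-1}\mathbb Z$. ∎

Call $y\in\mathbb R^n$ *$\gamma$-exceptional* if $\operatorname{dist}(\xi\cdot y,\,D^{-1}\mathbb Z\setminus\mathbb Z)<\gamma$ for some $\xi\in\mathbb Z^n$ with $|\xi|\le A_0$. If $y$ is not exceptional, neither is any of its coordinate projections. Call $q\in\mathbb R^n$ *$A$-resonant* if there are $m$ linearly independent $\xi\in\mathbb Z^n$ with $|\xi|\le A$ and $|\xi\cdot q|\le A$.

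**Lemma IV.4.** *For each $\gamma>0$ there is an integer $A>1/\delta$ such that the following holds for $1\le n\le d$. Suppose that $y\in\mathbb R^n$ is not $\gamma$-exceptional, that $q\in\mathbb R^n$ is not $A$-resonant, and that $|q_i|\ge A$ for all $i$. Then $[y,y+q]$ comes within $\ell_\infty$-distance $\delta-1/A$ of $\mathbb Z^n$.*

*Proof.* Otherwise take counterexamples $(y_A,q_A)$ with $A\to\infty$ and $n$ fixed. Pass to a subsequence along which $y_A\to y$ modulo $\mathbb Z^n$, and along which, for each $\xi\in\mathbb Z^n$, the sequence $|\xi\cdot q_A|$ is bounded or tends to infinity.

The $\xi$ for which it is bounded form a group $\Gamma=V^\perp\cap\mathbb Z^n$, where $V$ is a rational subspace. This group has rank less than $m$ and contains no coordinate unit vector. The limit $y$ is not $\gamma$-exceptional, so by Lemma IV.3 some $x\in y+V$ has distance less than $\delta$ from $\mathbb Z^n$.

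Fix a small $r>0$, and take a weak limit of the uniform measures on $[y_A,y_A+rq_A]$ modulo $\mathbb Z^n$. Its Fourier coefficients vanish outside $\Gamma$, so it is invariant under $V$. The component of $q_A$ orthogonal to $V$ is bounded, so its support lies within $O(r)$ of $y+V$ modulo $\mathbb Z^n$. By invariance, the support contains a point within $O(r)$ of $x$.

For small $r$, this point has distance less than $\delta$ from $\mathbb Z^n$. Hence some of the segments, with $A$ large, come within $\delta-1/A$ of $\mathbb Z^n$, a contradiction. ∎

### C. High-Level Description of the Construction

We subdivide $[0,w]$ recursively. A part that is not resonant is cut at nearby lattice points supplied by Lemma IV.4. A resonant part may have no such points, and must be crossed by a long primitive.

Resonant directions lie near finitely many great spheres of dimension $d-1-m$, which explains the exponent. As in a Yao graph [13], we keep one shortest vector in each narrow cone, here at each scale. Exceptional positions occupy a small fraction of $[0,w]$, and we cross them by unit steps.

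### D. The Construction

**Theorem IV.5.** *For $d\ge3$, $0<\delta<\delta_d$ and fixed $t>1$, we have $N_d(k,t,\delta)=O(k^{d-1-m})$.*

*Proof.* For a target $w$, put $u=w/|w|$ and $x(s)=su$ for $0\le s\le|w|$. For each integer vector $\xi$, the function $\xi\cdot x(s)$ is either identically zero or uniformly distributed modulo $1$. So for $\gamma\le1/D$, the times at which $x(s)$ is $\gamma$-exceptional have measure at most $C_0\gamma|w|$, where $C_0=C_0(d,\delta)$.

Fix $\gamma\le1/D$ with $6\sqrt d\,C_0\gamma\le(t-1)/2$, and take $A$ from Lemma IV.4. Let $k$ be large, and put
$$A'=A\big(10(10A)^d+2\sqrt d\big),\qquad L_0=k^{1/d}.$$

*The control set.* Put into $E$ all lattice vectors of length at most $2L_0$. There are $O(k)$ of them. For each power of two $\Lambda\in[L_0/2,\,4\sqrt d\,k]$, let
$$\tau_\Lambda=\tau_0(\Lambda/k)^{1/(2d)},$$
where the constant $\tau_0>0$ is so small that $2\sum_\Lambda\tau_\Lambda<1/A$. Partition $\mathbb R^d$ into cubes of diameter $\tau_\Lambda/\Lambda$. Group the $A'$-resonant lattice vectors $p$ with $\Lambda/2<|p|\le\Lambda$ according to the cube containing $p/|p|$. Add a shortest member of each group to $E$.

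These directions lie within $O(1/\Lambda)$ of $O(1)$ great spheres of dimension $e=d-1-m\ge1$. They are covered by $O(\Lambda^e)$ balls of radius $O(1/\Lambda)$, each of which meets $O(\tau_\Lambda^{-d})$ cubes. Hence
$$|E|=O(k)+\sum_\Lambda O\big(\Lambda^e(k/\Lambda)^{1/2}\big)=O(k^e).$$

*Links.* A *link of tolerance $\theta$* consists of times $s\le s'$ and lattice points $a,b$ such that each coordinate $i$ is of one of two kinds:

- *near:* $|a_i-x_i(s)|\le\theta$ and $|b_i-x_i(s')|\le\theta$;
- *constant:* $a_i=b_i$, and both of these distances are at most $1$.

Its *duration* is $L=s'-s$. Suppose $\theta<\delta$. Then $\|b-a-Lu\|_\infty\le2$, and $a,b$ are available at $x(s),x(s')$.

Moreover, $[a,b]\subseteq T_\delta(w)$. To see this, compare $z=a+\lambda(b-a)$ with $x=x(s+\lambda L)$. In a near coordinate take $c_i=\lfloor z_i\rfloor$. In a constant coordinate take $c_i\in\{z_i-1,z_i\}$ with $x_i\in[c_i,c_i+1]$. Then $Q_c$ contains $z$ and satisfies (1).

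Start with the link from $0$ to $w$, with tolerance $\theta_0=\delta-1/A$, and process links by the following rules.

*Rule 1: $L\le L_0$.* Take the step $b-a\in E$.

*Rule 2: $L>L_0$ and $q=b-a$ is $A'$-resonant.* Let $p\in E$ be the chosen member of the group of $q$, at scale $\Lambda$. With $\lambda=|p|/|q|\in(\frac12,1]$, we have $|p-\lambda q|\le\tau_\Lambda<1$. In particular, $p_i=0$ in every constant coordinate. The point $a+p$ at time $s+\lambda L$ thus splits the link into two links whose tolerance is larger by $\tau_\Lambda$. Traverse the first by the step $p$, and process the second.

*Rule 3: all other links.* Consider the values $h=L/(10(10A)^j)$ for $0\le j\le d$. For each $i$, at most one of them has $|u_i|h\in[\frac1{10},A)$. So we can choose $h$ such that each coordinate is either *fast*, with $|u_i|h\ge A$, or *slow*, with $|u_i|h<\frac1{10}$.

For large $k$ there is a fast coordinate. Every fast coordinate is near, since $|u_i|L>2$. The restriction of $hu$ to the fast coordinates is not $A$-resonant, since otherwise $b-a$ would be $A'$-resonant.

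Divide $[s,s']$ into blocks of duration $2h$. Mark the time $s$ in the first block and $s'$ in the last, and attach to them the fast coordinates of $a$ and $b$. Now take any other block whose first half contains a time that is not exceptional. By Lemma IV.4, the block contains a time at which all fast coordinates are within $\theta_0$ of integers. Mark one such time, and attach these integers.

- Between marks in adjacent blocks, form a link with the attached fast coordinates. Hold each slow coordinate at the integer nearest to its value at the earlier mark, so that its error stays below $\frac12+\frac4{10}$. This link has duration at most $4h<L/2$ and no larger tolerance. Process it.
- Between consecutive marks in non-adjacent blocks, use the unit steps of (U). At least one sixth of this time interval is exceptional.

At each mark, $O(1)$ unit steps join the adjoining pieces, again by (U).

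*Validity.* Each processed link has less than half the duration of its parent. Along any branch of the recursion, Rule 2 is therefore used at most twice at each scale $\Lambda$. All tolerances are at most $\theta_0+2\sum_\Lambda\tau_\Lambda<\delta$, so the path lies in $T_\delta(w)$.

*Length.* For each $j\ge0$, the processed links with duration in $(2^jL_0,2^{j+1}L_0]$ have time intervals with disjoint interiors. So Rules 2 and 3 are used $O(|w|/L_0)$ times in total, and each use creates $O(1)$ pieces.

A piece crossed by one primitive costs its duration plus $O(1)$. A piece crossed by unit steps costs at most $\sqrt d$ times its duration plus $O(1)$, and these pieces have total duration at most $6C_0\gamma|w|$. The path has length at most
$$\big(1+6\sqrt d\,C_0\gamma+O(1/L_0)\big)|w|\le t|w|$$
for large $k$. ∎

## V. Examples

### A. Low Dimensions

For fixed $t>1$ sufficiently close to $1$ (depending on $d$ and $\delta$), Theorem II.4 gives the following orders of growth.

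| | $\delta=0$ | $0<\delta<\frac14$ | $\frac14\le\delta<\frac13$ | $\frac13\le\delta<\frac38$ | $\delta\ge\frac38$ |
|---|---|---|---|---|---|
| $d=3$ | $k^3$ | $k$ | $1$ | $1$ | $1$ |
| $d=4$ | $k^4$ | $k^2$ | $k$ | $1$ | $1$ |
| $d=5$ | $k^5$ | $k^3$ | $k^2$ | $k$ | $1$ |

In particular, the planar convergence in [4] has no three-dimensional analogue. Over all maps, the worst-case stretch of a finite neighborhood relative to shortest lattice paths is bounded away from $1$, however large the neighborhood is.

### B. High Dimensions

The values of $t_0$ produced above are close to $1$. In high dimension, the zero-clearance bound also holds for large $t$.

**Corollary V.1.** *There is an absolute constant $c>0$ such that $N_d(k,t,0)=\Theta(k^d)$ for fixed $d\ge3$ and $1\le t<c\sqrt{\ln d}$.*

*Proof.* The upper bound is trivial. By Lemma III.2, there is an absolute constant $\ell$ such that $\Omega(k^3)$ coprime vectors $w'\in[k/2,k]^3$ satisfy its conclusion. Extend each to $w\in\mathbb Z^d$ by choosing $w_i\in[k/(2\sqrt i),\,k/\sqrt i]$ for $i\ge4$. This gives $\Omega(k^d)$ vectors, each with $|w|\ge\frac k2\sqrt{\ln d}$.

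A valid step $p$ in $T_0(w)$ has $\|p-\lambda w\|_\infty\le2$ for some $\lambda$. Its projection to the first three coordinates is valid in $T_0(w')$, so that projection is $\pm w'$ or is shorter than $\ell$. In the first case, $\|p\mp w\|_\infty\le6$. In the second, $\|p\|_\infty\le B=2\ell+6$, and since $p$ has at most $|p|^2$ nonzero entries,
$$p\cdot w\le B\sum_{i\le|p|^2}\frac{\sqrt3\,k}{\sqrt i}\le4Bk|p| .$$
A path to $w$ using only steps of the second kind therefore has length at least $|w|\sqrt{\ln d}/8B$. With $c=1/8B$, every universal set contains a vector within $\ell_\infty$-distance $6$ of $w$ or $-w$, for each of these $w$. ∎

## VI. Conclusions and Future Work

For straight-line primitives on $\mathbb Z^d$ with $d\ge3$, finite control sets achieve every stretch $t>1$ on all maps exactly when the reference motions have clearance at least $\frac{d-2}{2(d-1)}$. Below this clearance, and for $t$ close to $1$, the control set must grow with the map at the rate given in Theorem II.4.

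We have not determined the best stretch attainable by a finite control set below the threshold, even for $d=3$ and $\delta=0$. The dependence on $\varepsilon$ in Theorem IV.2 has not been optimized. It also remains open how the threshold changes when clearance is measured in the Euclidean norm, or when the primitives must obey a curvature constraint.
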